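# When Do Pairwise Mixing Tests Suffice? Sharp Worst-Case Rates for Peer-to-Peer Personalized Learning with Quadratic Risks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In peer-to-peer personalized learning, an agent can mix its model with a peer's, keep the mixture that suits it best, and pass the result on. We determine what repeated tests of this kind guarantee. We assume quadratic risks, independent unbiased local models, exact tests, and two-way links whose lengths bound the distances between tasks. For every agent in every such network, we find the limiting risk up to universal constants, in the worst case over the tasks, the order of tests, and the messages of any number of adversarial peers. It is the minimax risk plus the cost of an electrical network that carries the collaborators' data to the agent. The lower bound uses one adversary and high model dimension. Consequently, if each agent can fetch a bounded number of unmixed models, pairwise tests are minimax rate-optimal over a space of tasks if and only if its Assouad dimension is below two. With equally accurate local models, a possible $G$-fold reduction of risk always yields one of order at least $\sqrt G$, and pruning to $k\le G$ unmixed models per agent can cap it at order $\sqrt{kG}$. In Gaussian models, we also treat regression with fewer samples than parameters and tests on reused validation data.**

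***Index Terms*—Personalized learning, Collaboration graphs, Minimax risk, Effective resistance.**

## I. Introduction

Agents with related tasks can reduce their error by sharing models, but they rarely know which peers are related. DiPLe, proposed by Zheng, Naghizadeh and Yener [1], addresses this with a *pairwise mixing test*. An agent searches the segment between its own model and a peer's, and the best point determines the weight of a directed edge. The resulting mixtures seed the next round, so data can travel far although each agent talks only to its neighbors.

The analysis in [1] assumes a fixed graph. It leaves open whether the tests actually find the gains that collaboration offers, and the paper lists adversarial attacks and communication cost as further problems. The difficulty is that mixtures are passed on. After one round the models are correlated, and each has been tuned for its owner rather than for those who will receive it.

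We answer this question for quadratic risks and a sequential version of the test. The agents know neither the similarities between tasks nor which peers are honest. We obtain four groups of results.

1. With exact tests and unbiased local models, the worst-case limiting risk of agent $o$ lies between $\Phi_o/36$ and $20\Phi_o$, for an explicit network quantity $\Phi_o$ (Theorem 1). The worst case includes adversarial peers.
2. With boundedly many unmixed models per agent, $\Phi_o$ is uniformly of minimax order precisely when the space of tasks has dimension below two (Theorem 2). With equal variances, at least the square root of the possible gain survives in any space, up to a constant (Corollary 1).
3. In Gaussian models, the rate extends to regression by local gradient steps when $\Phi_o$ is small relative to the label noise (Theorem 3). An upper bound with extra error terms holds for empirical tests in finitely many rounds (Theorem 4).
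4. The square-root loss can occur without an adversary. Adding honest and individually helpful peers can make a group polynomially worse off (Proposition 2).

Section II reviews related work, and Section III defines the process. Section IV states the results, and Section V works out two examples. Proofs are in the Appendix.

## II. Related Work

Collaboration weights are learned from the local performance of peer models in [1], [2], and from model similarity in [3]. Pairwise affinities also guide task grouping in multi-task learning [4].

Statistical guarantees are known under other forms of access. Even et al. [5] obtain optimal sample complexities when the dissimilarities are known. Blanchard et al. [6] and Fermanian et al. [7] learn weights from data, with direct access to the unmixed statistics of all candidate collaborators. Kiselman and Levy [8] weight gradients that peers compute for one target client. In our setting, distant data reach an agent only inside models that other agents have tuned for themselves. We know of no earlier sharp rate for this setting with heterogeneous tasks.

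For agents with a *common* target, results on agreement and information aggregation go back to Aumann [9]. They include Gaussian social learning [10] and networked regression [11], [12]. The zero-heterogeneity limit of our upper bound is a result of this type. Our subject is how aggregation degrades when the targets differ.

Several of our tools are classical. Repeated projection onto segments is Gilbert's method [13]. The passage from monotonicity to a Lipschitz bound is due to Minty [14], and a duality between resistance design and Euclidean embeddings appears in [15]. The threshold at dimension two parallels empirical transport [16], [17] and the suboptimality of risk minimization over large classes [18]. We also use an extremal-ball argument in the spirit of Furstenberg [19], the small-ball idea of Mendelson [20], and the transcript counting of Blum and Hardt [21].

## III. Problem Formulation and Algorithm

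### A. Notation and problem formulation

There are $N\ge2$ honest agents. Agent $i$ has a target $\theta_i\in\mathbb R^p$ and excess risk $\mathcal R_i(w)=\|w-\theta_i\|^2$. This covers mean estimation and, after whitening, least squares with a common feature covariance.

*Assumption 1:* The local models are $X_i=\theta_i+\xi_i$. The $\xi_i$ are independent and centered, and $\mathbb E\|\xi_i\|^2\le v_i$ with $v_i>0$.

The *Gaussian model* is the case $\xi_i\sim\mathcal N(0,v_iI/p)$.

*Assumption 2:* $\|\theta_i-\theta_j\|\le d_{ij}$ for a metric $d$ on $[N]$.

Two fixed graphs describe the communication. Along an edge of the undirected graph $\mathcal E$, each end can fetch the other's *current* model. If $(i,j)$ belongs to the directed graph $\mathcal F$, then $i$ can also fetch the *unmixed* model $X_j$. The graph $\mathcal F$ contains every loop $(i,i)$, and loops count toward its out-degrees.

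*Assumption 3:* With edge lengths $d_{ij}$, the shortest-path metric of $\mathcal E$ is $d$.

The complete graph always satisfies Assumption 3. So does any connected sparse graph whose edges carry the similarity bounds that define $d$.

We write $B(i,t)$ for a closed ball and $\mathbf 1_j$ for a coordinate vector. The benchmark for agent $o$ is

$$\Phi_o^*=\min_\nu\ \sum_j\nu_jd_{oj}^2+\sum_j\nu_j^2v_j,$$

where $\nu$ ranges over probability vectors. The following standard fact explains this choice; compare [5].

*Proposition 1:* In the Gaussian model under Assumption 2, the minimax risk for estimating $\theta_o$ from $X_1,\dots,X_N$, with $d$ and $v$ known, lies in $[\Phi_o^*/20,\ \Phi_o^*]$.

### B. The pairwise mixing process

**Algorithm 1: Pairwise mixing**

**Initialize:** $w_i=X_i$ for all $i$.

**Test of a candidate $z$ by agent $i$:** replace $w_i$ by the minimizer of $\mathcal R_i$ on the segment $[w_i,z]$.

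**In each round,** every agent $i$ tests:

- the current model $w_j$ of each neighbor in $\mathcal E$;
- the model $X_j$ for each $(i,j)\in\mathcal F$;
- any candidates sent by outside peers.

Tests occur one at a time, in any order, and their number per round is bounded by a constant. Outside peers may be honest agents with unrelated tasks, or adversaries who know all targets and local models. Agents treat all candidates alike. Each risk is nonincreasing, and we denote its limit by $\mathcal R_i^\infty$.

Algorithm 1 is an idealization of DiPLe. It keeps the pairwise line search, the unilateral choice of weights, and the carry-over of mixtures. DiPLe itself tests on training data, normalizes weights found in parallel, interleaves SGD steps, and deletes edges of small weight. Our theorems concern Algorithm 1 and the two variants in Sections IV-D and IV-E.

## IV. Analytical Results

### A. The worst-case risk of every agent

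Fix an agent $o$. A *plan* is a probability vector $\mu$ on $\mathcal F$, extended by zero. Its entry $\mu_{ij}$ is the weight with which the data of $j$ enter the network at $i$. Put $\bar\mu_j=\sum_i\mu_{ij}$ and $D_{ij}=\max\{d_{oi},d_{oj}\}$.

Given conductances $c_{il}>0$ on all pairs, let $L_c$ be their Laplacian with row and column $o$ removed. Write $\mu_{\cdot j}=(\mu_{ij})_{i\ne o}$.

*Definition 1:* The *relay cost* of a plan and the *pairwise rate* of agent $o$ are

$$T(\mu)=\inf_c\Big(\sum_{i<l}c_{il}d_{il}^2\Big)^{1/2}\Big(\sum_jv_j\,\mu_{\cdot j}^\top L_c^{-1}\mu_{\cdot j}\Big)^{1/2},$$

$$\Phi_o=\min_\mu\Big\{\sum_{i,j}\mu_{ij}D_{ij}^2+\sum_j\bar\mu_j^2v_j+T(\mu)\Big\}.$$

The first factor of $T$ measures the cost of building an electrical network. The second measures the energy needed to send each contribution to $o$. If $\mathcal F$ contains only loops, that energy is $\sum_j\mu_{jj}^2v_j\,\mathrm{Res}_c(j,o)$, where $\mathrm{Res}_c$ is effective resistance.

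Always $\Phi_o\ge\Phi_o^*$. Equality holds if $o$ can fetch every unmixed model, since plans supported on the pairs $(o,j)$ have $T=0$.

*Theorem 1:* Fix $d$, $v$, $\mathcal F$ and $o$.

(a) Under Assumptions 1 to 3, for every $p$, every order of tests and every behavior of outside peers,
$$\mathbb E\,\mathcal R_o^\infty\le20\,\Phi_o .$$

(b) In the Gaussian model, there are targets satisfying Assumption 2 and an adversary with the following property. The adversary sends one model to each agent, and these models are tested first. Then, for every $\mathcal E$, with probability tending to one as $p\to\infty$,
$$\mathcal R_o^\infty\ge\Phi_o/36 .$$
This remains true if each agent afterwards optimizes jointly over the convex hull of all current models and all unmixed models it can fetch.

**Intuition.** When no test helps, neighbors have nearly the same error, and each agent's error is correlated with its own sampling noise. A slowly varying error cannot correlate strongly with many independent noises, so it must be small. Heterogeneity permits some variation, and $T$ measures how much correlation that variation allows.

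The last sentence of (b) shows that testing one peer at a time costs only a constant factor in the worst case. The term $T$ comes from relaying data through self-interested agents.

### B. When pairwise tests are optimal

A metric space $\mathcal M$ has *Assouad dimension below two* if there are $H<\infty$ and $q<2$ with the following property: every $s$-separated subset of a ball of radius $R\ge s$ has at most $H(R/s)^q$ points. This dimension describes the similarity structure and is distinct from the model dimension $p$.

*Theorem 2:* Consider networks whose agents are distinct points of $\mathcal M$, with the induced metric.

(a) If $\mathcal M$ has Assouad dimension below two, there is $C=C(\mathcal M)$ such that $\Phi_o\le C\Phi_o^*$ for all networks, variances, graphs $\mathcal F$ and agents $o$.

(b) Otherwise, for all $C$ and $k$, some network with equal variances has an agent $o$ with $\Phi_o>C\Phi_o^*$ for every $\mathcal F$ of out-degree at most $k$.

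For example, place the agents on a line, with arbitrary spacings and variances. Suppose each tests only its two neighbors and its own local model. Then every agent attains the centralized minimax rate, whatever additional candidates adversaries send.

### C. The cost of pruning

*Corollary 1:* (a) If $v_j\le v$ for all $j$, then $\Phi_o\le2\sqrt{v\,\Phi_o^*}$.

(b) Let $k\le G\le N$ be positive integers, let $v_j=1$, and let $d_{ij}=G^{-1/2}$ for $i\ne j$. Then $1/(4G)\le\Phi_o^*\le2/G$. Every $\mathcal F$ of out-degree at most $k$ has
$$\Phi_o\ge\frac1{4\sqrt{kG}},$$
and some such $\mathcal F$ has $\Phi_o\le3/\sqrt{kG}$.

With equal variances, a possible gain $G=v/\Phi_o^*$ therefore always yields a gain of at least $\sqrt G/40$. In the network of part (b), guaranteeing the full gain requires out-degree of order $G$.

Pruning $\mathcal E$ is much cheaper. Suppose that the remaining two-way links have a path metric of at most $t\,d$. Applying Theorem 1(a) to that metric gives the bound $20t^2\Phi_o$, because Definition 1 is monotone in $d$ and scales at most quadratically. In Corollary 1(b), a star suffices, with $t=2$.

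### D. Agents with few samples

Suppose that agent $i$ has $m_i\ge1$ independent samples with $x\sim\mathcal N(0,I_p)$ and $y=\langle\theta_i,x\rangle+\mathcal N(0,\sigma^2)$. If $m_i<p$, its minimum-norm least-squares solution has mean $(m_i/p)\theta_i$, and convex averaging cannot undo this shrinkage. Training must then continue from the mixtures, as it does in DiPLe.

Let $\mathcal F$ contain only loops, and start all models at zero. In place of $X_i$, agent $i$ tests the gradient step $w_i-\eta\nabla\hat f_i(w_i)$. Here $\hat f_i$ is half its empirical squared loss, and $\eta>0$ is fixed. Compute $\Phi_o$ with $v_i=\sigma^2p/m_i$.

*Theorem 3:* (a) Under Assumptions 2 and 3, there is an event $\Omega$ of probability at least $1-45\sqrt{\Phi_o}/\sigma$ such that
$$\mathbb E[\mathcal R_o^\infty\mathbf 1_\Omega]\le32\,\Phi_o$$
for every order of tests and every behavior of outside peers.

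(b) If $\Phi_o\le\sigma^2/2$, the lower bound $\mathcal R_o^\infty\ge\Phi_o/36$ of Theorem 1(b) holds for this process as $p,m_i\to\infty$ with the $v_i$ fixed.

### E. Tests on a finite validation set

Return to the Gaussian model, with $v_i\le1$. Each agent holds a private independent copy $Y_i$ of $X_i$, such as the mean of a held-out half of its data. The order of tests and the outside candidates may depend on $Y_i$ only through the agents' models.

Fix a step length $s$. To test $z$, agent $i$ does nothing if $\|z-w_i\|<s$. Otherwise it puts $u=(z-w_i)/\|z-w_i\|$, and moves to $w_i+su$ if $\langle Y_i-w_i,u\rangle\ge2s$. The same $Y_i$ serves in every test.

*Theorem 4:* Let Assumptions 2 and 3 hold. Run this process for $\lceil2N\sqrt p\rceil+1$ rounds, with at most $K$ tests per agent in total. Let $\delta\in(0,1)$, and suppose that
$$s=\big(16\log(4NK/\delta)/p\big)^{1/4}\le1 .$$
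Let $\Phi_o'$ be the pairwise rate for the path metric of $\mathcal E$ with edge lengths $d_{ij}+6s$. There is an event $\Omega$ of probability at least $1-\delta$ on which no agent's risk ever increases, and the final models satisfy
$$\mathbb E[\mathcal R_o(w_o)\mathbf 1_\Omega]\le32\,\Phi_o'+48s\qquad\text{for every }o .$$

For complete $\mathcal E$, Corollary 1(a) bounds the right side by $O(\sqrt{\Phi_o^*}+s)$. We do not claim that the dependence on $p$ is optimal.

## V. Examples

### A. Grids

Let the agents be $\{1,\dots,n\}^q$, with nearest-neighbor links, $d_{ij}=r\|i-j\|_1$, $v_i=1$, and only loops in $\mathcal F$.

*Corollary 2:* For $r\le1/16$ and $n\ge1/r$, every agent has the rates in Table I, up to constants depending on $q$.

TABLE I. MINIMAX AND PAIRWISE RATES ON GRIDS

| | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| $\Phi_o^*$ | $r^{2/3}$ | $r$ | $r^{2q/(q+2)}$ |
| $\Phi_o$ | $r^{2/3}$ | $r\sqrt{\log(1/r)}$ | $r$ |

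Above dimension two, the minimax exponent keeps improving while the pairwise exponent stays fixed.

### B. Helpful peers can hurt

The next example resembles Braess's paradox in traffic networks.

*Proposition 2:* Take the Gaussian model with $v_j=1$ and $\theta_j=r\mathbf 1_j/\sqrt2$, where $0<r\le1$. Let $\mathcal E$ be complete, let $\mathcal F$ contain only loops, and allow no outside peers. Fix $N$ and let $p\to\infty$.

(a) For every order of tests, the average limiting risk is at most $1/N+r^2+o_P(1)$.

(b) One can add $N$ honest agents with exact local models, keeping $\mathcal E$ complete, so that for some order of tests every original agent has limiting risk $r/4+o_P(1)$.

Each newcomer cuts one agent's risk from about $1$ to about $r/4$ in a single test. It also introduces a bias shared by the whole group, which no later test removes.

## VI. Conclusion

For quadratic risks with unbiased local models, the worst-case performance of exact pairwise mixing is determined by bias, variance, and a relay cost. Below dimension two the relay cost is harmless. In dimension two and above it can dominate, and a bounded number of unmixed models per agent does not remove it. These lower bounds concern the worst case, and particular networks can do better, as Proposition 2(a) shows. Sharp rates for general losses, for one-way exchange of mixtures, and for a random order of tests remain open.

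## Appendix

### A. Two lemmas

Write $e_i=w_i-\theta_i$. Let $\mathcal L_m$ be the set of maps $f:[N]\to\mathbb R^m$ with $f_o=0$ and $\|f_i-f_l\|\le d_{il}$ for all $i,l$. For a plan $\mu$, put

$$\bar\xi=\sum_j\bar\mu_j\xi_j,\qquad Z=\max_{f\in\mathcal L_p}\sum_{i,j}\mu_{ij}\langle f_i,\xi_j\rangle\ \ge0 .$$

*Lemma 1:* Under Assumption 1, $\mathbb EZ\le T(\mu)$. Moreover,

$$T(\mu)=\max_{f\in\mathcal L_N}\sum_{i,j}\mu_{ij}\sqrt{v_j}\,f_i(j).\tag{1}$$

*Proof:* Let $y_i=\sum_j\mu_{ij}\xi_j$. The Cauchy–Schwarz inequality for the form $L_c$ gives

$$\sum_{i\ne o}\langle f_i,y_i\rangle\le\Big(\sum_{i<l}c_{il}\|f_i-f_l\|^2\Big)^{1/2}\Big(\sum_{i,l\ne o}(L_c^{-1})_{il}\langle y_i,y_l\rangle\Big)^{1/2}.$$

The last sum has expectation at most $\sum_jv_j\mu_{\cdot j}^\top L_c^{-1}\mu_{\cdot j}$. Jensen's inequality proves the first claim.

The maximum in (1) is a convex program, and $f=0$ is strictly feasible, so strong duality holds. Attach multipliers $c_{il}$ to the constraints $\|f_i-f_l\|^2\le d_{il}^2$. We may take them positive, since adding $\epsilon$ to each raises the dual function by at most $\epsilon\sum d_{il}^2$. Maximizing the Lagrangian in each coordinate $j$ gives the dual function

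$$\sum_{i<l}c_{il}d_{il}^2+\frac14\sum_jv_j\,\mu_{\cdot j}^\top L_c^{-1}\mu_{\cdot j}.$$

Optimizing over the scale of $c$ shows that its infimum is $T(\mu)$. ∎

*Lemma 2:* Every run of Algorithm 1 has a limit point $w$ with $\|e_i\|^2=\mathcal R_i^\infty$ and

$$\langle e_i,w_j-w_i\rangle\ge0\quad(\{i,j\}\in\mathcal E),\qquad\langle e_i,X_j-w_i\rangle\ge0\quad((i,j)\in\mathcal F).\tag{2}$$

Under Assumptions 2 and 3, it satisfies $\|e_i-e_j\|\le d_{ij}$ for all $i,j$.

*Proof:* A test projects $\theta_i$ onto $[w_i,z]$. Its output $w_i^+$ therefore satisfies

$$\langle w_i^+-\theta_i,z-w_i^+\rangle\ge0,\qquad\|w_i^+-w_i\|^2\le\mathcal R_i(w_i)-\mathcal R_i(w_i^+).$$

So the models stay bounded, and the total movement within a round tends to zero. Take a convergent subsequence of the states at the starts of rounds. Passing to the limit in the tests of those rounds gives (2).

For $\{i,j\}\in\mathcal E$, adding the inequalities of the two ends gives $\langle e_i-e_j,w_j-w_i\rangle\ge0$. Since

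$$\theta_j-\theta_i=(e_i-e_j)+(w_j-w_i),\tag{3}$$

we get $\|e_i-e_j\|\le\|\theta_i-\theta_j\|\le d_{ij}$. Summing along shortest paths extends this to all pairs. ∎

### B. Proof of Theorem 1

*Part (a).* Take $w$ from Lemma 2 and put $t=\|e_o\|$. For $(i,j)\in\mathcal F$, write $x=\|e_i\|$ and $D=D_{ij}$. Since $d_{ij}\le2D$, (2) gives

$$\langle e_i,\xi_j\rangle\ge x^2-2Dx=(x-D)^2-D^2 .$$

Also $t\le x+D\le|x-D|+2D$, so $t^2\le2(x-D)^2+8D^2$. Hence

$$t^2/2\le5D_{ij}^2+\langle e_i,\xi_j\rangle.\tag{4}$$

Average (4) over an optimal plan. The map $i\mapsto e_i-e_o$ lies in $\mathcal L_p$, so

$$\sum_{i,j}\mu_{ij}\langle e_i,\xi_j\rangle\le t\|\bar\xi\|+Z\le t^2/4+\|\bar\xi\|^2+Z.\tag{5}$$

Thus $t^2\le20\sum\mu_{ij}D_{ij}^2+4\|\bar\xi\|^2+4Z$ on every run. Taking expectations and using Lemma 1 proves (a).

*Part (b).* Put $\rho=\sqrt{\Phi_o}$.

*Step 1: a dual certificate.* For a plan $\mu$, let $V=\sum_j\bar\mu_j^2v_j$. Then

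$$\sum_{i,j}\mu_{ij}D_{ij}^2+\rho\sqrt V+T(\mu)\ge\rho^2 .$$

This is immediate if $V\ge\rho^2$. Otherwise $\rho\sqrt V\ge V$, and it follows from the definition of $\Phi_o$.

Now $\rho\sqrt V=\max_{\|z\|\le\rho}\sum_j\bar\mu_j\sqrt{v_j}\,z(j)$. By (1) and the minimax theorem, there are $f\in\mathcal L_N$ and $z\in\mathbb R^N$ with $\|z\|\le\rho$ such that

$$\sqrt{v_j}\,\big(z(j)+f_i(j)\big)\ge\rho^2-D_{ij}^2\qquad\text{for all }(i,j)\in\mathcal F .$$

Let $g_i(j)$ be $z(j)+f_i(j)$ clipped to $[0,\rho^2/\sqrt{v_j}]$. Then $g$ is 1-Lipschitz, $\|g_i\|\le\rho+d_{oi}$, and $\sqrt{v_j}\,g_i(j)\ge\rho^2-D_{ij}^2$ on $\mathcal F$. Define

$$\chi_i=(1-2d_{oi}/\rho)_+,\qquad a_i=\chi_ig_i/12,\qquad\gamma_i=\rho\chi_i/6 .$$

If $\chi_l>0$, then $\|g_l\|\le3\rho/2$, and therefore

$$\|\chi_ig_i-\chi_lg_l\|\le\|g_i-g_l\|+|\chi_i-\chi_l|\,\|g_l\|\le4d_{il}.$$

So $a$ and $\gamma$ are both $\frac13$-Lipschitz. Moreover,

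$$\|a_i\|\le\frac{\chi_i\rho}8,\qquad\sqrt{v_j}\,a_i(j)\ge\frac{\chi_i\rho^2}{16}\quad\text{if }(i,j)\in\mathcal F\text{ and }\chi_j>0.\tag{6}$$

*Step 2: targets that mirror the noise.* For small $\epsilon>0$, let $b_i=(a_i,\epsilon\chi_i\mathbf 1_i)\in\mathbb R^{2N}\subset\mathbb R^p$. Let $u$ be a unit vector orthogonal to $\mathbb R^{2N}$. Set

$$\theta_i=-2b_i-\gamma_iu,\qquad n_i=\sum_j\frac{a_i(j)}{\sqrt{v_j}}\,\xi_j,\qquad w_i=n_i-b_i .$$

The targets are deterministic. At $\epsilon=0$ their Lipschitz constant is at most $\sqrt5/3$, so Assumption 2 holds for small $\epsilon$. The adversary sends $w_i$ to agent $i$. The error of this model is $e_i=n_i+b_i+\gamma_iu$.

*Step 3: no test helps.* If $\chi_i=0$, then $e_i=0$ and the inequalities (2) for $i$ are trivial. Suppose that $\chi_i>0$. As $p\to\infty$, the vectors $\xi_j/\sqrt{v_j}$ become orthonormal, and orthogonal to $\mathbb R^{2N}$ and $u$, in probability. Hence

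$$\langle e_i,w_j\rangle\to\langle a_i,a_j\rangle-\langle b_i,b_j\rangle=\begin{cases}0,&j\ne i,\\-\epsilon^2\chi_i^2,&j=i,\end{cases}\tag{7}$$

and

$$\langle e_i,X_j\rangle\to\sqrt{v_j}\,a_i(j)-2\langle b_i,b_j\rangle-\gamma_i\gamma_j .$$

For $(i,j)\in\mathcal F$, the last limit is nonnegative. If $\chi_j=0$, this holds because $a_i(j)\ge0$. If $\chi_j>0$, then by (6) the limit is at least

$$\chi_i\big[(\tfrac1{16}-\tfrac1{32}-\tfrac1{36})\rho^2-2\epsilon^2\big],$$

which is positive for small $\epsilon$.

It follows that $\langle e_i,w_j-w_i\rangle$ for every $j\ne i$, and $\langle e_i,X_j-w_i\rangle$ for every $(i,j)\in\mathcal F$, have strictly positive limits. So (2) holds for the complete graph $\mathcal E$ with probability tending to one.

On that event, $w_i$ minimizes $\mathcal R_i$ over the convex hull of all these candidates. Since $X_i$ is one of them, the first test of agent $i$ returns $w_i$. No later test, pairwise or joint, moves it. Finally, $\|e_o\|^2\to2\|a_o\|^2+\epsilon^2+\rho^2/36>\Phi_o/36$. ∎

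### C. Proof of Theorem 2

*Part (a).* Put $\rho^2=2\Phi_o^*$. Let $B$ be the set of agents in $B(o,\rho)$, and let $M=\sum_{j\in B}1/v_j$. By Markov's inequality, the minimizer $\nu$ in $\Phi_o^*$ has $\nu(B)\ge1/2$. Cauchy–Schwarz then gives

$$1/4\le\nu(B)^2\le M\sum_j\nu_j^2v_j\le M\Phi_o^*.\tag{8}$$

Use the plan $\mu_{jj}=1/(Mv_j)$ for $j\in B$. Its first two terms total at most $\rho^2+1/M\le6\Phi_o^*$.

To bound $T$, let $S_0=\{o\}$. For $l\ge1$, let $S_l$ be a maximal $2^{-l}\rho$-separated subset of $B$. Then $|S_l|\le H2^{ql}$, and $S_L=B$ for some $L$. Give each $x\in S_l$ a parent $x'\in S_{l-1}$ within distance $2^{1-l}\rho$. Let $B_{l,x}\subset S_L$ be the set of its descendants.

Put $\alpha_j=\mu_{jj}\sqrt{v_j}$, so that $\sum_j\alpha_j^2=1/M$. For $f\in\mathcal L_N$, telescoping and two applications of Cauchy–Schwarz give

$$\sum_j\alpha_jf_j(j)=\sum_{l=1}^L\sum_{x\in S_l}\sum_{j\in B_{l,x}}\alpha_j(f_x-f_{x'})(j)\le\sum_{l\ge1}2^{1-l}\rho\sqrt{H2^{ql}/M}.$$

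The series converges because $q<2$. By (1) and (8), $T(\mu)\le C(H,q)\,\Phi_o^*$, which proves (a).

Part (b) uses a logarithmic potential.

*Lemma 3:* Let $v_j=v$ for all $j$, and let $\mathcal F$ have out-degree at most $k$. Suppose that $B(i,t)$ contains at most $A(t/r)^2$ agents, for every agent $i$ and every $t\ge r$. Then, for an absolute constant $c_0>0$ and every $h\ge2$,

$$\Phi_o\ge c_0\min\Big\{r\sqrt{\frac{v\log h}{Ak}},\ \frac v{Akh^2}\Big\}.$$

*Proof:* Define

$$\psi(t)=\Big(\log\frac{hr}{\max\{t,r\}}\Big)_+,\qquad\Psi_i(j)=\max_{l:(l,j)\in\mathcal F}\psi(d_{il}).$$

For $t\le t'$, the difference $\psi(t)-\psi(t')$ is at most $(t'-t)/\max\{t,r\}$, and it vanishes if $t>hr$. Summing over dyadic shells gives, with $C$ denoting absolute constants,

$$\sum_{l:\,d_{il}\le hr}\max\{d_{il},r\}^{-2}\le CA\,r^{-2}\log h .$$

Therefore

$$\|\Psi_i-\Psi_{i'}\|^2\le k\sum_l\big(\psi(d_{il})-\psi(d_{i'l})\big)^2\le CAk\,r^{-2}(\log h)\,d_{ii'}^2 .$$

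So $f_i=\kappa(\Psi_i-\Psi_o)$ defines an element of $\mathcal L_N$, with $\kappa=r/\sqrt{CAk\log h}$.

Let $J=\{j:\Psi_o(j)>0\}$. Then $|J|\le kAh^2$. For $(i,j)\in\mathcal F$ we have $\Psi_i(j)=\log h$. Hence $f_i(j)\ge0$, and $f_i(j)=\kappa\log h$ if $j\notin J$.

A plan with $\bar\mu(J)\ge1/2$ has variance term at least $v/(4kAh^2)$. Every other plan has $T(\mu)\ge\frac12\kappa\sqrt v\log h$ by (1). ∎

*Part (b).* Fix $\epsilon\le1/4$, and define $q\in[3/2,2)$ by $\epsilon^{q-2}=2$. For a finite $s$-separated set $S\subset\mathcal M$, let

$$H(S,s)=\max_{x\in S,\ t\ge s/2}|S\cap B(x,t)|\,(s/t)^q .$$

These numbers are unbounded, since otherwise $\mathcal M$ would have dimension below two. Choose $S$ and $s$ with $H(S,s)\ge4\epsilon^{-2}$, and let $(o,R)$ attain the maximum. Take $S\cap B(o,R)$ as the set of agents. Its size satisfies $N\ge H(S,s)/4\ge\epsilon^{-2}$.

By maximality and separation, every agent $i$ and every $t\ge\epsilon R$ satisfy

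$$|S\cap B(i,t)|\le\max\{1,N(t/R)^q\}\le2N(t/R)^2 .$$

Set $v=NR^2$. Uniform weights give $\Phi_o^*\le2R^2$. Lemma 3, with $r=\epsilon R$, $A=2N\epsilon^2$ and $h=\epsilon^{-1/2}$, gives

$$\Phi_o\ge\frac{c_0R^2}2\min\Big\{\sqrt{\frac{\log(1/\epsilon)}k},\ \frac1{k\epsilon}\Big\}.$$

Letting $\epsilon\to0$ proves (b). ∎

### D. Proofs of Corollaries 1 and 2

*Corollary 1(a).* Take $\mu_{jj}=\nu_j$, where $\nu$ is optimal for $\Phi_o^*$. By (1), $T(\mu)\le\sqrt v\sum_j\nu_jd_{oj}\le\sqrt{v\Phi_o^*}$. Since $\Phi_o^*\le v$, the claim follows.

*Corollary 1(b).* Uniform weights give $\Phi_o^*\le2/G$. Considering the cases $\nu_o\ge1/2$ and $\nu_o<1/2$ gives $\Phi_o^*\ge1/(4G)$.

For the lower bound on $\Phi_o$, assume only that $v_j=1$ and that distinct agents are at distance at least $r$. Let $\phi_i$ be the indicator vector of the out-neighbors of $i$ in $\mathcal F$. Then $f_i=r(\phi_i-\phi_o)/\sqrt{2k}$ lies in $\mathcal L_N$. If $\bar\mu$ gives mass $x$ to the out-neighbors of $o$, then $T(\mu)\ge r(1-x)/\sqrt{2k}$, and the variance term is at least $x^2/k$. Thus

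$$\Phi_o\ge\min\{r/\sqrt{8k},\ 1/(4k)\}.\tag{9}$$

Now take $r=G^{-1/2}$.

For the upper bound, let $i$ fetch the models of $i,\dots,i+k-1$ modulo $N$, and use the uniform plan. By (1), its three terms are at most $1/G$, $1/N$ and $1/\sqrt{kG}$. ∎

*Corollary 2.* Uniform weights on a ball, together with (8), show that $\Phi_o^*$ is of order $\min_\rho\{\rho^2+1/|B(o,\rho)|\}$. This gives the first row. The case $q=1$ of the second row follows from Theorem 2(a).

For $q\ge2$, use the uniform plan on a subcube of side $h=\lceil r^{-1/2}\rceil$ containing $o$. Its bias and variance terms are $O(r)$. Put unit conductances on the edges of the subcube, and let the others tend to zero. Then $T(\mu)\le r\sqrt{q\,\mathrm{Res}_{\max}}$, where $\mathrm{Res}_{\max}$ is the largest effective resistance in the subcube. This resistance is $O(\log h)$ for $q=2$ and $O(1)$ for $q\ge3$ [22].

For $q\ge3$, the matching lower bound is (9). For $q=2$, it is Lemma 3 with $A=5$, $k=1$ and $h=r^{-1/4}$. ∎

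### E. Proof of Theorem 3

Let $\hat\Sigma_i$ be the empirical second-moment matrix of agent $i$'s features. Let $\xi_i=m_i^{-1}\sum(y-\langle\theta_i,x\rangle)x$, summed over its samples. These vectors are independent and centered, with $\mathbb E\|\xi_i\|^2=v_i$, and $\nabla\hat f_i(w_i)=\hat\Sigma_ie_i-\xi_i$.

The gradient step is continuous in $w_i$, so the proof of Lemma 2 applies. It gives a limit point with $\|e_i-e_j\|\le d_{ij}$ and

$$\langle e_i,\hat\Sigma_ie_i\rangle\le\langle e_i,\xi_i\rangle.\tag{10}$$

*Part (a).* Let $\mu_i=\mu_{ii}$ be an optimal plan, and put $\rho=\sqrt{\Phi_o}$. Let $U$ be the set of maps $u:[N]\to\mathbb R^p$ with $\|u_o\|\le1$ and $\|u_i-u_j\|\le d_{ij}/\rho$. Writing $x_{il}$ for the features of agent $i$, define

$$Z'=\max_{u\in U}\sum_i\mu_i\Big(\sqrt{2/\pi}\,\|u_i\|-\frac1{m_i}\sum_l|\langle u_i,x_{il}\rangle|\Big)\ \ge0 .$$

Symmetrization and contraction [23] give $\mathbb EZ'\le2\,\mathbb E\max_U\sum_i\mu_i\langle u_i,\xi_i'\rangle$, where $\xi_i'$ averages the $x_{il}$ with independent random signs. Since $\mathbb E\|\xi_i'\|^2=v_i/\sigma^2$, Lemma 1 yields

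$$\mathbb EZ'\le\frac2\sigma\Big(\Big(\sum_i\mu_i^2v_i\Big)^{1/2}+\frac{T(\mu)}\rho\Big)\le\frac{4\rho}\sigma .$$

So $\Omega=\{Z'\le0.09\}$ has the stated probability.

On $\Omega$, suppose that $t=\|e_o\|\ge4\rho$. Then $u=e/t$ lies in $U$, and $\sum_i\mu_i\|u_i\|\ge1-\rho/t\ge3/4$. Since $\frac34\sqrt{2/\pi}-0.09>\frac12$, Jensen's inequality gives $\sum_i\mu_i\langle e_i,\hat\Sigma_ie_i\rangle\ge t^2/4$.

By (10) and the first inequality of (5), $t^2/4\le t\|\bar\xi\|+Z$. Hence $t^2\le16\|\bar\xi\|^2+8Z$. In either case,

$$t^2\le16\rho^2+16\|\bar\xi\|^2+8Z\quad\text{on }\Omega .$$

The right side has expectation at most $32\Phi_o$.

*Part (b).* Use the construction of Theorem 1(b). The $\xi_i$ have the same limiting inner products as there. Agents with $\chi_i=0$ are again at their targets, so let $\chi_i>0$. By (7), with probability tending to one, agent $i$ moves from $0$ to $w_i$ and rejects all other current models. It remains to verify (10).

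Put $\tau=\sqrt{v_i}\,a_i(i)$. Then $\langle e_i,\xi_i\rangle\to\tau$. By (6) and the clipping, $\chi_i\rho^2/16\le\tau\le\rho^2/12\le\sigma^2/24$.

Write $e_i=(\tau/v_i)\xi_i+e'$, where $e'$ is independent of agent $i$'s data. The law of large numbers gives $\langle e',\hat\Sigma_ie'\rangle-\|e'\|^2\to0$. The vectors $\xi_i$ and $\hat\Sigma_i\xi_i$ have rotation-invariant laws and norms bounded in probability, so their inner products with $e'$ tend to zero.

Rotate the samples so that the vector of label noises points along the first sample. Its squared norm is asymptotic to $m_i\sigma^2$, and the rotated features remain independent standard Gaussians. This gives

$$\langle\xi_i,\hat\Sigma_i\xi_i\rangle\sim\frac{\sigma^2}{m_i^2}\sum_l\langle x_{il},x_{i1}\rangle^2\sim\frac{\sigma^2(p^2+m_ip)}{m_i^2}=v_i+\frac{v_i^2}{\sigma^2}.$$

Therefore $\langle e_i,\hat\Sigma_ie_i\rangle-\|e_i\|^2\to\tau^2/\sigma^2\le\tau/24$. Finally, for small $\epsilon$, (6) gives

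$$\lim\|e_i\|^2\le\chi_i\big(\tfrac{17}{288}\rho^2+\epsilon^2\big)<\tfrac{23}{384}\chi_i\rho^2\le\tfrac{23}{24}\tau .$$

So (10) holds with probability tending to one. ∎

### F. Proof of Theorem 4

Put $\Lambda=\log(4NK/\delta)$, so that $p\ge16\Lambda$. The chi-square tail bound gives $\Pr(\|\xi_i\|^2>2)\le e^{-p/8}\le\delta/(4N)$.

Call a test *accurate* if it uses no direction, or if its direction satisfies $|\langle Y_i-\theta_i,u\rangle|\le s$. An accurate accepted test has $\langle\theta_i-w_i,u\rangle\ge s$, so it lowers the risk by at least $s^2$.

Condition on all randomness except $Y_i$. Each direction tested by $i$ is then a function of $i$'s earlier accept and reject decisions. There are at most $K^{1+2/s^2}\le e^{3\Lambda/s^2}$ decision strings of length below $K$ with at most $2/s^2$ acceptances. The direction belonging to a given string is inaccurate with probability at most $2e^{-ps^2/2}=2e^{-8\Lambda/s^2}$. So all these directions are accurate except with probability $\delta/(2N)$.

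Let $\Omega$ be the event that this holds, and that $\|\xi_i\|^2\le2$, for every $i$. Then $\Pr(\Omega)\ge1-\delta$. On $\Omega$, induction shows that every test is accurate, no risk increases, and each agent moves at most $2/s^2\le2\sqrt p$ times. Some round therefore contains no move. Consider the state during that round.

Each rejected candidate satisfies

$$\|z-w_i\|<s\qquad\text{or}\qquad\langle e_i,z-w_i\rangle\ge-3s\|z-w_i\|.$$

Take $\{i,j\}\in\mathcal E$ and put $x=\|w_i-w_j\|$. If $x<s$, then (3) gives $\|e_i-e_j\|\le d_{ij}+s$. Otherwise (3) gives

$$d_{ij}^2\ge\|e_i-e_j\|^2+x^2-12sx\ge\|e_i-e_j\|^2-36s^2 .$$

So $e$ is 1-Lipschitz for the enlarged path metric, which we now use to define $D_{ij}$ and $Z$.

For $(i,j)\in\mathcal F$, we have $\|e_i\|\le\sqrt2$ and $\|X_j-w_i\|\le2D_{ij}+2\sqrt2$. Either kind of rejection therefore gives $\langle e_i,X_j-w_i\rangle\ge-3D_{ij}^2-12s$. Thus (4) becomes

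$$t^2/2\le8D_{ij}^2+12s+\langle e_i,\xi_j\rangle .$$

Average over an optimal plan, and apply (5) and Lemma 1. Later rounds only lower the risk on $\Omega$. ∎

### G. Proofs of Propositions 1 and 2

*Proposition 1.* The estimator $\sum_j\nu_jX_j$ gives the upper bound.

For the lower bound, let $\rho^2=\Phi_o^*$, $\chi_j=(1-2d_{oj}/\rho)_+$ and $M=\sum_{\chi_j>0}1/v_j$. Weights proportional to $1/v_j$ on $\{\chi_j>0\}$ give $\rho^2\le\rho^2/4+1/M$.

The targets $\theta_j=\chi_j\theta$, with $\theta\in\{\pm\rho/(2\sqrt p)\}^p$, satisfy Assumption 2. Flipping one sign gives Kullback–Leibler divergence at most $\rho^2M/2\le2/3$. Under the uniform prior, Pinsker's inequality shows that any estimator gets each sign wrong with probability at least $(1-1/\sqrt3)/2>1/5$. Each such error costs at least $\rho^2/(4p)$. ∎

*Proposition 2(a).* At a limit point, $w_j=\sum_lA_j(l)X_l$ for probability vectors $A_j$. Put $\tau=r^2/2$. Uniformly in these vectors, (2) gives

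$$0\ge\langle e_j-e_l,w_j-w_l\rangle=(1+\tau)\|A_j-A_l\|^2-\tau\langle\mathbf 1_j-\mathbf 1_l,A_j-A_l\rangle+o_P(1).$$

Hence $\|A_j-A_l\|\le r^2+o_P(1)$. By (2) again,

$$\|e_j\|^2\le\langle e_j,\xi_j\rangle=A_j(j)+o_P(1)\le A_1(j)+r^2+o_P(1).$$

Now average over $j$.

*Proposition 2(b).* Put $\lambda=r/4$ and $\gamma=(\lambda-\lambda^2-r^2/8)^{1/2}$. Let $u$ be a unit vector orthogonal to the targets. Newcomer $j$ has target and local model

$$h_j=\theta_j+\frac{\gamma u-\theta_j/2}{1-\lambda},$$

so it never moves. Let each original agent $j$ test $h_j$ first. Since $\|h_j-\theta_j\|^2=\lambda/(1-\lambda)$, the result has

$$e_j=\lambda\xi_j+\gamma u-\theta_j/2+o_P(1),\qquad\|e_j\|^2\to\lambda .$$

This model minimizes the risk on $[X_j,h_j]$, so neither endpoint improves it. For $l\ne j$,

$$\langle e_j,w_l-w_j\rangle\to\frac{r^2}8-\lambda^2>0,\qquad\langle e_j,h_l-h_j\rangle\to\Big(1-\frac1{2(1-\lambda)}\Big)\frac{r^2}4>0 .$$

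With probability tending to one, no further test moves any agent. ∎
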